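\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Pro}{Prob}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ph}{\widehat{\mathbb{P}}_N}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xh}{\widehat{\mathcal{X}}_N}
\newcommand{\Fh}{\widehat{F}_N}
\newcommand{\Qh}{\widehat{Q}_N}
\newcommand{\vh}{\widehat{v}_N}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Consistency for\\ Contextual Quantile Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

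\begin{document}
\maketitle

\begin{abstract}
\noindent Contextual quantile minimization chooses a decision by minimizing an
estimated conditional quantile of a two-stage cost. Tsang, Sit and Wong proved
that the resulting optimal values and solutions are consistent, almost surely or
in probability according to the estimator used. We give a half-page proof of
both statements. It keeps track of finitely many strict inequalities between
probabilities and reads every conclusion from one chain of inequalities. It does
not pass through pointwise or uniform convergence of the estimated quantiles,
and it applies even in cases where such convergence fails. The original
hypotheses on integrability, H\"older continuity and convergence of the check
loss are not needed, and uniqueness of the quantile at one optimal decision is
enough.
\end{abstract}

\section{Introduction}\label{sec:intro}

A planner who acts under uncertainty can often observe covariates before
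committing to a decision. Contextual stochastic optimization makes use of them
by evaluating each decision under the conditional distribution of the uncertain
parameters. A planner who is mainly worried about large losses may prefer a high
quantile of the cost to its mean. In either case the conditional distribution
has to be estimated, and the first question is whether the resulting decisions
become optimal as data accumulate.

\citet{TSW} answered this question for two-stage linear programs with a quantile
objective and a generic estimator of the conditional distribution. Their main
result says that the estimated optimal value, the true cost of the estimated
solutions, and those solutions themselves are all consistent. It has an
almost-sure version (their Theorem~3) and a version in probability (their
Theorem~5). Their proofs regard the quantile as the solution of an inner
minimization problem. For each mode of convergence, they show that this solution
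converges, make the convergence uniform in the decision, and then pass to the
outer problem.

We show that the first two stages can be omitted. To know that an estimated
solution is good, it is enough that no decision looks much cheaper than it is,
and that one decision looks nearly as cheap as the true optimum. Both facts
follow once finitely many estimated probabilities lie on the correct side of the
quantile level.

\subsection{Contributions}

\begin{itemize}
\item \textit{Proof.} One elementary argument gives all three conclusions in
both modes of convergence. It uses compactness and linear programming duality,
and no theorem on the convergence of quantiles, objective functions or
minimizers.
\item \textit{Hypotheses.} Theorem~\ref{thm:main} has weaker hypotheses than the
original result, which we recover in full as Corollary~\ref{cor:TSW}. In
particular, the H\"older continuity assumed there holds automatically.
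\end{itemize}
The constraint generation algorithm of \citet{TSW} is independent of their
consistency result, and we do not discuss it.

\subsection{Organization of the Paper}

Section~\ref{sec:lit} compares our argument with earlier ones.
Section~\ref{sec:problem} defines the problem, Section~\ref{sec:conv} states the
results, and Section~\ref{sec:conclusion} concludes. The proofs are in
Appendix~\ref{app:proofs}.

\section{Relevant Literature}\label{sec:lit}

Two lines of work are relevant: consistency results for contextual problems, and
the older theory of sample approximation without covariates.

\subsection{Contextual Stochastic Optimization}

\citet{BK} established consistency for conditional expectation objectives with
local regression weights, and \citet{RP} gave finite-sample guarantees for
contextual chance constraints. The closest work is \citet{TSW}, which contains
the only earlier proof of the present result that we know of. In the almost-sure
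case, the inner problem is handled there by Lemma~EC.6 of \citet{BK}. For
convergence in probability, a separate argument confines the inner minimizers to
a compact set and applies a covering lemma of \citet{BM}. Continuity of the
objectives is assumed. For local regression estimates it is verified by
partitioning the feasible set and applying a theorem of \citet{LS}. We use none
of these steps.

\subsection{Sample Approximation of Quantiles and Chance Constraints}

For independent samples, \citet{FTW} proved convergence of empirical quantiles
uniformly in the decision. \citet{PAS} and \citet{IK} obtained consistency for
chance-constrained and quantile problems, respectively, through epi- or
hypo-convergence of the sample probability function. They use strict feasibility
conditions, and Assumption~\ref{as:slater} below is of that kind.

The three-stage proof can also be shortened with standard tools. One would
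combine consistency of a unique quantile, proved through distribution functions
\citep{Serfling} or convexity \citep{HP}, with a uniform convergence theorem for
equicontinuous functions \citep{Newey} and a consistency theorem for minimizers
\citep[Chapter~5]{SDR}. Our argument replaces these three results by one direct
estimate. It also needs less: Example~\ref{ex} satisfies our assumptions,
although the conclusions of the first two stages are false there.

The ideas we combine are classical. Bounding the objective from one side on a
finite cover, and from the other side at a single point, goes back to
\citet{Wald}. \citet{LA} used finite nets for chance constraints that are
Lipschitz in the decision. Lemma~\ref{lem:lip} is an instance of the fact that
monotone, translation-equivariant functionals are Lipschitz in the supremum norm
\citep[Chapter~4]{FS}. Our contribution is the observation that these ideas
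settle the contextual theorem in a few lines.

\section{Contextual Quantile Minimization Problem}\label{sec:problem}

\subsection{The True Problem}

Let $\X\subseteq\R^n$ be the set of first-stage decisions, let $\xi$ be a random
vector with support $\Xi\subseteq\R^\ell$, and let $\tau\in(0,1)$. The cost is
\begin{equation}\label{eq:f}
 f(x,\xi)=\min\{q^\top y \mid Tx+Wy+C\xi\ge h,\ y\ge0\}.
\end{equation}
As in \citet{TSW}, $q,h,T,W,C$ are deterministic, and the minimum is attained
for all $x\in\X$ and $\xi\in\Xi$. The covariate $Z$ has law $\Prob_Z$, and
$\Prob(z)$ is the conditional law of $\xi$ given $Z=z$. Suppressing $z$, we
write
\[
 F(x,t)=\Prob(z)\{\xi\mid f(x,\xi)\le t\},\qquad
 Q(x)=\inf\{t\mid F(x,t)\ge\tau\}.
\]
Since $F(x,\cdot)$ is a distribution function, $Q(x)$ is finite and
\begin{equation}\label{eq:switch}
 Q(x)\le t\quad\Longleftrightarrow\quad F(x,t)\ge\tau .
\end{equation}
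The true problem is to minimize $Q$ over $\X$. Its optimal value is $v^\star$
and its solution set is $\X^\star$.

\subsection{The Sample Counterpart}\label{sec:sample}

Let $\Ph(z)$ be any estimator of $\Prob(z)$, that is, a random probability
measure on $\Xi$. Using it in place of $\Prob(z)$ defines $\Fh$, $\Qh$, $\vh$
and $\Xh$. The equivalence \eqref{eq:switch} also holds for $\Qh$ and $\Fh$.

\citet{TSW} define $\Qh(x)$ as the smallest minimizer over $u$ of the expected
check loss $\rho_\tau(f(x,\xi)-u)$, where $\rho_\tau(s)=s(\tau-\one(s<0))$. This
is the same number. Indeed, if $Y$ is integrable with distribution function $G$,
then $u\mapsto\mathbb{E}\rho_\tau(Y-u)$ is convex, with right derivative
$G(u)-\tau$ by bounded convergence. Its smallest minimizer is therefore
$\inf\{u\mid G(u)\ge\tau\}$. They call the quantile at $x$ \emph{unique} when
this minimization under $\Prob(z)$ has only one solution. By the same
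derivative, this means that
\begin{equation}\label{eq:unique}
 F(x,t)>\tau\quad\text{for all }t>Q(x).
\end{equation}

\section{Convergence Properties}\label{sec:conv}

We first state the assumptions and the theorem for a fixed context $z$, and then
deduce the original result. Norms are Euclidean, and
$D(A,B)=\sup_{a\in A}\dist(a,B)$.

\subsection{Assumptions}

\begin{assumption}\label{as:compact}
$\X$ is nonempty and compact.
\end{assumption}

\begin{assumption}\label{as:slater}
For every $t>v^\star$, some $x\in\X$ satisfies $F(x,t)>\tau$.
\end{assumption}

By \eqref{eq:unique}, Assumption~\ref{as:slater} holds if the quantile is unique
at one optimal decision. The next lemma explains why no continuity assumption
appears.

\begin{lemma}\label{lem:lip}
Let $L$ be the maximum of $\|T^\top\pi\|$ over the vertices $\pi$ of
$\Pi=\{\pi\ge0\mid W^\top\pi\le q\}$. Then $Q$ and every realization of $\Qh$
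are $L$-Lipschitz on $\X$.
\end{lemma}

In particular, $\X^\star$ and $\Xh$ are nonempty under
Assumption~\ref{as:compact}.

\subsection{Almost-Sure Convergence and Convergence in Probability}

In the next two statements, the arrow denotes either almost-sure convergence
throughout or convergence in probability throughout, as $N\to\infty$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:compact} and~\ref{as:slater} hold, and that
$\Fh(x,t)\to F(x,t)$ for each $x\in\X$ and $t\in\R$. Then\footnote{These
quantities are measurable. Each $\Qh(x)$ is measurable by \eqref{eq:switch}. For
a countable dense set $\X_0\subseteq\X$ and a continuous function $\varphi$, we
have $\vh=\inf_{\X_0}\Qh$ and
$\sup_{\Xh}\varphi=\lim_{m\to\infty}\sup_{\X_0}[\varphi-m(\Qh-\vh)]$.}
\[
 \textup{(i)}\ \ \vh\to v^\star,\qquad
 \textup{(ii)}\ \ \sup_{x\in\Xh}Q(x)\to v^\star,\qquad
 \textup{(iii)}\ \ D(\Xh,\X^\star)\to0 .
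\]
\end{theorem}

Nothing is assumed about the dependence among the observations. In the
almost-sure case, the exceptional event in the hypothesis may depend on $(x,t)$.

\begin{corollary}\label{cor:TSW}
Suppose that Assumption~\ref{as:compact} holds and that
\begin{itemize}
\item[\textup{(a)}] for each $x\in\X$, the quantile at $x$ is unique for
$\Prob_Z$-a.e.\ $z$;
\item[\textup{(b)}] for $\Prob_Z$-a.e.\ $z$, we have $\Ph(z)(A)\to\Prob(z)(A)$
for each measurable $A\subseteq\Xi$.
\end{itemize}
Then \textup{(i)--(iii)} hold for $\Prob_Z$-a.e.\ $z$.
\end{corollary}

Corollary~\ref{cor:TSW} contains Theorems~3 and~5 of \citet{TSW}. The
conclusions are identical, and the hypotheses are a subset of theirs: their
Assumptions~1 and~2(b), and condition~(c) of their Theorems~2 and~4. We do not
use their Assumptions~2(a) and~3, or conditions~(a) and~(b) of those two
theorems.

The following example shows that Theorem~\ref{thm:main} does not rest on
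convergence of the objectives, and that Assumption~\ref{as:slater} cannot simply
be deleted.

\begin{example}\label{ex}
Let $\xi$ be uniform on $\{0,1\}$ and independent of $Z$, let $\tau=1/2$, and
let $\Ph(z)$ be the empirical law of $N$ independent copies of $\xi$. For
$x\in[0,1]$, take $f(x,\xi)=\max\{1+x,\,2x+\xi\}$, which has the form
\eqref{eq:f}. Then $Q(x)=1+x$. However, $\Qh(x)=1+2x$ whenever more than half of
the observations equal $1$, an event whose probability tends to $1/2$. Thus
$\Qh(x)$ is inconsistent at every $x>0$. If $\X=[0,1]$, then
Assumption~\ref{as:slater} holds with $x=0$, and Theorem~\ref{thm:main} applies.
If $\X=[1/2,1]$, then both Assumption~\ref{as:slater} and conclusion~(i) fail.
\end{example}

\section{Conclusion}\label{sec:conclusion}

At any given accuracy, the consistency of contextual quantile minimization is
decided by finitely many comparisons between an estimated probability and the
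level $\tau$. This is why the inner minimization problem needs no analysis, and
why the two modes of convergence share one proof. For a new estimator, it
remains only to check that it estimates these probabilities consistently.

\appendix
\section{Mathematical Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:lip}}

The dual of \eqref{eq:f} has an optimal solution, and its feasible set $\Pi$
contains no line. Hence $f(x,\xi)$ is the maximum of $\pi^\top(h-Tx-C\xi)$ over
the finitely many vertices of $\Pi$. For $x,x'\in\X$ and $d=L\|x-x'\|$, it
follows that $f(x',\xi)\le f(x,\xi)+d$ on $\Xi$, so
\begin{equation}\label{eq:shift}
 F(x',t+d)\ge F(x,t)\quad\text{for all }t.
\end{equation}
Taking $t=Q(x)$ and using \eqref{eq:switch} gives $Q(x')\le Q(x)+d$. Now
exchange $x$ and $x'$. The same argument applies to $\Qh$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $\delta>0$. The function $Q$ is continuous, and it exceeds $v^\star$ on the
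compact (possibly empty) set $\{x\in\X\mid\dist(x,\X^\star)\ge\delta\}$. So there
is $\eps\in(0,\delta/4]$ such that, for $x\in\X$,
\begin{equation}\label{eq:gap}
 Q(x)\le v^\star+4\eps\quad\Longrightarrow\quad\dist(x,\X^\star)<\delta .
\end{equation}
Choose $x_1,\dots,x_k\in\X$ such that every $x\in\X$ satisfies
$L\|x-x_j\|\le\eps$ for some $j\ge1$. By Assumption~\ref{as:slater} and
\eqref{eq:switch}, there is $x_0\in\X$ such that
\begin{equation}\label{eq:tests}
 F(x_0,v^\star+\eps)>\tau,\qquad\text{while}\qquad
 F\big(x_j,Q(x_j)-\eps\big)<\tau\quad(j=1,\dots,k).
\end{equation}
Let $E_N$ be the event that \eqref{eq:tests} holds with $\Fh$ in place of $F$,
at the same arguments. These are finitely many strict inequalities at nonrandom
arguments, so $\one_{E_N}\to1$ in the given mode of convergence.

On $E_N$, the equivalence \eqref{eq:switch} gives
$\vh\le\Qh(x_0)\le v^\star+\eps$ and $Q(x_j)<\Qh(x_j)+\eps$ for $j\ge1$. Take
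any $x\in\Xh$, and $j\ge1$ with $L\|x-x_j\|\le\eps$. By Lemma~\ref{lem:lip},
\begin{equation}\label{eq:chain}
 v^\star\le Q(x)\le Q(x_j)+\eps\le\Qh(x_j)+2\eps\le\Qh(x)+3\eps
 =\vh+3\eps\le v^\star+4\eps .
\end{equation}
Since $\Xh$ is nonempty, \eqref{eq:chain} and \eqref{eq:gap} show that on $E_N$,
\[
 |\vh-v^\star|\le\delta,\qquad
 0\le\sup_{x\in\Xh}Q(x)-v^\star\le\delta,\qquad
 D(\Xh,\X^\star)\le\delta .
\]
These bounds therefore hold almost surely for all large $N$, or with probability
tending to one, according to the mode. Taking $\delta=1,\frac12,\frac13,\dots$
proves (i)--(iii). \qed

\subsection{Proof of Corollary~\ref{cor:TSW}}

Let $\X_0$ be a countable dense subset of $\X$. For $\Prob_Z$-a.e.\ $z$, the
convergence in (b) holds and \eqref{eq:unique} holds at every $x\in\X_0$. Fix
such a $z$. If $t>v^\star$, then Lemma~\ref{lem:lip} gives $x\in\X_0$ with
$Q(x)<t$, and so $F(x,t)>\tau$. This is Assumption~\ref{as:slater}. Taking
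$A=\{\xi\in\Xi\mid f(x,\xi)\le t\}$ in (b) gives $\Fh(x,t)\to F(x,t)$ for each
$x$ and $t$. Hence Theorem~\ref{thm:main} applies. \qed

\subsection{Remarks on the Proof}

The proof is now complete. We record three variations that are not needed for
it.

\begin{remark}[Other costs]
The form \eqref{eq:f} enters only through Lemma~\ref{lem:lip}. For any other
measurable cost, one can assume instead, as \citet{TSW} do, that $Q$ and $\Qh$
are H\"older continuous with constants independent of the data. Choose
$x_1,\dots,x_k$ so that both functions change by at most $\eps$ between any $x$
and its nearest $x_j$. The rest is unchanged.
\end{remark}

\begin{remark}[Uniform convergence]
Under the hypotheses of Corollary~\ref{cor:TSW}, choose $x_1,\dots,x_k$ in
$\X_0$ and add the inequalities $F(x_j,Q(x_j)+\eps)>\tau$ to \eqref{eq:tests}.
On $E_N$ we then have $|\Qh(x_j)-Q(x_j)|\le\eps$ for $j\ge1$, so
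$\sup_{\X}|\Qh-Q|\le3\eps$. This recovers the intermediate results of
\citet{TSW}, namely their Theorems~2 and~4 and Lemmas~1 and~2.
\end{remark}

\begin{remark}[Null sets of contexts]
Theorem~\ref{thm:main} needs $\Fh(x,t)\to F(x,t)$ only for $x\in\X_0$ and
rational $t$. For $j\ge1$, take $x_j\in\X_0$ and replace $Q(x_j)-\eps$ in
\eqref{eq:tests} by a rational number in $[Q(x_j)-\eps,Q(x_j))$. For $j=0$,
start from $x$ with $F(x,v^\star+\eps/2)>\tau$, take $x_0\in\X_0$ with
$L\|x-x_0\|\le\eps/4$, and replace $v^\star+\eps$ by a rational number in
$[v^\star+3\eps/4,v^\star+\eps]$. The first inequality in \eqref{eq:tests} then
follows from \eqref{eq:shift}. Only a fixed countable family of sets $A$ is now
involved, so Corollary~\ref{cor:TSW} remains true if the exceptional set of
contexts in (b) depends on $A$.
\end{remark}

\end{document}
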